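# A note on the greedy analysis for submodular maximization under a knapsack constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Sviridenko's theorem that the greedy algorithm with partial enumeration has performance guarantee $1-e^{-1}$ for maximizing a nonnegative, nondecreasing, submodular set function under one knapsack constraint. The starting set is chosen by additive weights on an optimal solution, so the usual estimate of marginal gains by the value of that set is not needed. The proof uses submodularity once, and it covers starting sets of any fixed size $q\ge2$.

*Keywords:* Submodular function; Knapsack constraint; Greedy algorithm

## 1. Introduction

Consider a ground set $I=\{1,\dots,n\}$ with real costs $c_i\ge0$ and a budget $B\ge0$. Writing $c(S)=\sum_{i\in S}c_i$, we study the problem

$$\max\{f(S): S\subseteq I,\ c(S)\le B\},\tag{1}$$

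where $f$ is nonnegative, nondecreasing and submodular. In terms of the gains $f(i\mid S)=f(S\cup\{i\})-f(S)$, the last two conditions say that $0\le f(i\mid T)\le f(i\mid S)$ whenever $S\subseteq T$ and $i\notin T$.

For unit costs, the greedy algorithm attains $1-e^{-1}$ times the optimum (Nemhauser et al. [7]), and no polynomial algorithm attains a larger constant unless $P=NP$ (Feige [2]). Khuller et al. [5] reached the same ratio for budgeted coverage by running the greedy algorithm from every feasible triple, an enumeration device of Sahni [8]. Sviridenko [9] proved that their algorithm achieves it for problem (1). Feldman et al. [3] and Kulik et al. [6] independently showed that pairs suffice, and Jiang et al. [4] recently obtained the ratio with $O(n^2)$ function values by a more elaborate algorithm.

The simplest earlier proof that we know is that of Feldman et al. [3, Lemmas 4–6]. It takes the most valuable pair $Y$ in an optimal solution and passes to the residual instance. It then distinguishes two cases, according to whether some optimal element $w$ ceases to fit during the run, and bounds the greedy value in each. Finally, an exchange argument shows that $f(w\mid Y)\le f(Y)/2$. The proofs in [6,9] also need an estimate of this last kind.

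In this note we first divide the optimal value among the optimal elements, in an arbitrary order, and only then choose $Y$ as the elements with the largest shares. The exchange argument is replaced by the fact that the least of three numbers is at most a third of their sum. What remains is one induction along the run, with no residual instance and no cases.

The other ingredients are known. The shares form Edmonds' greedy vector [1]. Inequality (3) below is Lemma 5 of Jiang et al. [4], who choose a most valuable starting set first and put it at the head of the order. Setting one optimal element aside, in particular a costliest one, is done in [3,4,6,11]. Bounding the greedy cost by a logarithm is familiar from Wolsey's analysis of submodular covering [10]. What we add is the choice of $Y$ and the shorter argument it permits. No result from these papers is assumed.

## 2. The algorithm and its analysis

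Say that $j\notin S$ *fits* $S$ if $c(S)+c_j\le B$. A *run* starts from a feasible set. As long as some element fits the current set $S$, it adds such an element $i$ with the largest ratio $f(i\mid S)/c_i$. Ties are broken arbitrarily, and the ratio is $+\infty$ if $c_i=0$. Thus the chosen element satisfies

$$c_i\,f(j\mid S)\le c_j\,f(i\mid S)\qquad\text{for every $j$ that fits $S$.}\tag{2}$$

Algorithm $A_q$ performs a run from each feasible set of size $q$. It returns the best set among the results of these runs and the feasible sets of size less than $q$. For fixed $q$, it computes $O(n^{q+2})$ values of $f$.

The algorithm of [9] is $A_3$. As described there, it examines the remaining element of largest ratio and discards it if it does not fit. A discarded element can never fit later, so this produces a run in our sense.

The proof rests on one inequality. Let $O$ be an optimal solution, and renumber the elements in any way so that $O=\{1,\dots,k\}$. Give each $j\in O$ the *weight*

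$$p_j=f(j\mid\{1,\dots,j-1\})\ge0,$$

and write $p(T)=\sum_{j\in T}p_j$. Then $p(O)=f(O)-f(\emptyset)\le f(O)$. For any $S\subseteq I$, we have $f(O)\le f(S\cup O)$, and adding the elements of $O\setminus S$ to $S$ in increasing order gives

$$f(O)-f(S)\le\sum_{j\in O\setminus S}f(j\mid S\cup\{1,\dots,j-1\})\le\sum_{j\in O\setminus S}\min\{p_j,\ f(j\mid S)\}.\tag{3}$$

The second inequality is the only use of submodularity in the proof of the theorem.

**Theorem 1.** *Let $q\ge2$. On every instance of problem (1), and for every way of breaking ties, $A_q$ returns a feasible set of value at least $(1-e^{-1})f(O)$.*

**Proof.** If $k\le q$, then one of the algorithm's candidates contains $O$, so let $k>q$. Let $Y$ consist of $q$ elements of $O$ of largest weight, let $w$ be a costliest element of $O\setminus Y$, and let $R=O\setminus(Y\cup\{w\})$. Since $Y\cup\{w\}$ has at least three elements, each of weight at least $p_w$,

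$$f(O)\ge p(R)+3p_w.\tag{4}$$

Put $r(S)=f(O)-f(S)-p_w$. For $S\supseteq Y$, bounding the term of $w$ in (3) by $p_w$ gives

$$r(S)\le\sum_{j\in R\setminus S}\min\{p_j,\ f(j\mid S)\}.\tag{5}$$

Suppose that the run from $Y$ never reaches the value $(1-e^{-1})f(O)$. By (4) and $e<3$, every set $S$ of this run satisfies

$$r(S)>f(O)/e-p_w\ge p(R)/e\ge0.\tag{6}$$

We show by induction that the run never stops, using the invariant

$$c(S\setminus Y)\le c(R)\ln\frac{r(Y)}{r(S)},\tag{7}$$

which holds for $S=Y$.

Let a set $S$ of the run satisfy (7). By (5) and (6), $r(Y)\le p(R)<e\,r(S)$, so $c(S\setminus Y)\le c(R)$. Hence every $j\in R\setminus S$ fits $S$, because

$$c(S)+c_j\le c(Y)+c(R)+c_w=c(O)\le B.$$

Such a $j$ exists by (5), since $r(S)>0$. The run therefore continues to a set $S'=S\cup\{i\}$, and (5) and (2) give

$$c_i\,r(S)\le\sum_{j\in R\setminus S}c_i\,f(j\mid S)\le c(R)\,f(i\mid S)=c(R)\bigl(r(S)-r(S')\bigr).$$

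Dividing by $r(S)$ and using $1-x\le\ln(1/x)$ for $x>0$, we get

$$c_i\le c(R)\ln\frac{r(S)}{r(S')}.$$

Adding this to (7) yields (7) for $S'$. So the run never stops, which is impossible because $I$ is finite. $\square$

An example of a standard kind shows that the constant is exact.

**Proposition 2.** *For fixed $q\ge2$, algorithm $A_q$ guarantees no constant larger than $1-e^{-1}$, even with unit costs.*

**Proof.** Let $m\ge q+3$, and let $I$ be the disjoint union of sets $X$ and $Z$ of size $m$. Take unit costs, $B=m$, and $\lambda=1-1/(m-q-1)$. For a set $S$ with $x$ elements in $X$ and $z$ elements in $Z$, define

$$f(S)=1-(1-x/m)\lambda^z.$$

The gains of a new element of $X$ and of $Z$ are, respectively,

$$\frac{\lambda^z}{m}\qquad\text{and}\qquad\frac{m-x}{m-q-1}\cdot\frac{\lambda^z}{m}.$$

Both are nonnegative and nonincreasing in $x$ and $z$, and $f(\emptyset)=0$. Hence this is an instance of (1), with optimal value $f(X)=1$.

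The second gain is strictly larger when $x\le q$, so every run adds only elements of $Z$. The output thus has $x\le q$, and its value is at most $1-(1-q/m)\lambda^m$. This tends to $1-e^{-1}$ as $m\to\infty$. $\square$

For $q=3$, the two statements show that the worst-case performance guarantee of the $O(n^5)$ algorithm is exactly $1-e^{-1}$, which is Theorem 1 of [9]. For $q=2$, our Theorem 1 gives the $O(n^4)$ result of [3,6].
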